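# Sharp false discovery guarantees for Stabl under pairwise exchangeability

Claude

*Autonomous unpublished manuscript*

**Stabl selects biomarkers at the frequency threshold that minimizes an estimate of the false discovery proportion. Its published guarantee requires all uninformative and artificial features to be exchangeable, which generally fails for correlated features. Here we prove guarantees that require only the pairwise exchangeability of Model-X knockoffs, with no condition on correlation, sparsity or dimension. We identify the worst-case probability that the true false discovery proportion exceeds the estimate by a given factor. It lies between an explicit coin-tossing probability $\Psi$ and $\min\{2\Psi,\ \Psi+18\Psi^2\log(e/\Psi)\}$. The lower bound already holds under full exchangeability, so the weaker assumption costs nothing to first order as $\Psi\to0$. We also show that the false discovery rate of Stabl is at most three times the expected value of its estimate. Both results rest on a comparison, valid for every boundary, between a random walk with paired steps and the simple random walk.**

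Artificial features provide an internal control for variable selection. Stabl, introduced by Hédou et al. [1], appends such features to the data and computes the frequencies of stability selection [2]. It estimates the false discovery proportion (FDP) at each threshold by counting the artificial features above it, and reports the threshold $\theta$ with the smallest estimate $q_+$. The main theorem of ref. [1] bounds by $2e^{-c_*m\Delta^2}$ the probability that $\mathrm{FDP}(\theta)\ge(1+\Delta)q_+$ while at least $m$ uninformative or artificial features are selected. The constant $c_*$ is unspecified, the range of $\Delta$ depends on the dimension and at most half of the features may be informative. Above all, the uninformative and artificial features must be jointly exchangeable. Hédou et al. leave the extension to pairwise exchangeability as an open problem.

Existing theory covers two neighboring settings. Under full exchangeability, counting artificial features controls the false discovery rate (FDR) [3], and bounds that hold at all thresholds are available from conformal inference [4,5]. Under pairwise exchangeability, the knockoff filter [6,7] makes each feature compete with its knockoff and discards the loser. The null winners behave as independent coin tosses, which yields simultaneous FDP bounds [8–11]. Stabl with Model-X (MX) knockoffs belongs to neither setting, because it counts both members of each pair. Indeed, Weinstein et al. [12, Section 2.3.1] describe counting as specific to independent and identically distributed or exchangeable designs. Resampling over an invariance group gives other FDP envelopes [13], but does not assess the estimate that Stabl reports.

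Here we show that every simultaneous bound calibrated on coin tosses also applies to the counts used by Stabl. Its error probability $\alpha$ grows to at most $2\alpha$, and to at most $(1+o(1))\alpha$ as $\alpha\to0$. The algorithm needs no modification.

## Results

### Coin-tossing bounds extend to correlated features

Rank the uninformative features and their knockoffs by decreasing frequency. Record $+1$ for an original feature and $-1$ for a knockoff. The first member of each pair contributes a fair sign, and the second contributes the opposite sign. The resulting walk is not a martingale, and the martingale bound in Proposition 1 of ref. [1] can fail for it (Proposition 2).

Nevertheless, if the simple random walk crosses a given boundary with probability $\alpha$, then the paired walk does so with probability at most
$$
\Lambda(\alpha):=\min\{2\alpha,\ \alpha+18\alpha^2\log(e/\alpha)\},\qquad \Lambda(0):=0 \tag{1}
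$$
(Theorem 2). The factor 2 is optimal among constants that apply to all boundaries.

### The worst-case error at the reliability threshold

Let $H_k$ and $T_k$ count the heads and tails in the first $k$ tosses of a fair coin, and set
$$
\Psi(m,\Delta):=\mathbb P\big(H_k\ge(1+\Delta)(1+T_k)\text{ for some }k\ge m\big). \tag{2}
$$
Theorem 1 places the worst case of the probability studied in ref. [1] between $\Psi$ and $\Lambda(\Psi)$, for every $m\ge1$ and $\Delta>0$. The worst case is therefore known within a factor of two everywhere, and with its exact leading constant as $\Psi\to0$.

In particular, the bound $2e^{-c_*m\Delta^2}$ holds with $c_*=1/18$ for all $\Delta\le1$ under pairwise exchangeability alone. For each fixed $\Delta$, Proposition 1 gives the exact exponential rate in $m$. It also implies that, with probability at least 95%, the FDP is below 5.43 times its estimate at all thresholds simultaneously.

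### Control of the false discovery rate

Hédou et al. observed in simulations that $\mathbb E\,\mathrm{FDP}(\theta)\lesssim\mathbb E\,q_+$ [1, equation (5)]. Theorem 3 proves that $\mathbb E\,\mathrm{FDP}(\theta)\le3\,\mathbb E\,q_+$. A constant larger than one is necessary, even under full exchangeability.

## Discussion

These results justify the use of exact MX knockoffs in Stabl for any correlation structure. They also allow the bands developed for competition-based selection [9,10] to be read directly from the counts of Stabl. A band calibrated at level $\alpha/2$ remains valid at level $\alpha$.

The proof draws on several known ideas. The factor of two comes from Lévy's symmetrization argument, applied at the last crossing time. For the finer bound, we replace dependent steps by independent ones successively, as Shao [14] did for convex functions of negatively associated sums. Crossing indicators are not convex, and an individual replacement can have the unfavorable sign. We bound its effect using the negative correlation of the steps of a constrained lattice path, a property proved by Cohen, Tetali and Yeliussizov [15]. We then sum the effects with a stopped version of the level-one inequality [16].

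The results have limitations. They do not cover approximate knockoffs, or independently permuted columns of a correlated design. The lower bounds range over distributions of the selection frequencies, so a particular base learner may do better. The second term in (1) improves on the first only for $\alpha$ below about 0.01, and we do not claim that the constants 18 and 3 are optimal.

## Methods

### Notations

We write $[K]=\{1,\dots,K\}$. The original features $O=[p]$ split into an informative set $S$ and an uninformative set $N$. The artificial features are $A=\{p+1,\dots,2p\}$, and feature $j+p$ is the partner of feature $j$. Let $f=(f_1,\dots,f_{2p})\in[0,1]^{2p}$ be the selection frequencies. Ties are allowed. For $t\in[0,1]$, put
$$
\hat S(t)=\{j\in O:f_j\ge t\},\qquad v(t)=|\hat S(t)\cap N|,\qquad a(t)=|\{j\in A:f_j\ge t\}|,
$$
$$
\mathrm{FDP}(t)=\frac{v(t)}{|\hat S(t)|\vee1},\qquad \mathrm{FDP}_+(t)=\frac{1+a(t)}{|\hat S(t)|\vee1}.
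$$
The reliability threshold $\theta$ is any measurable minimizer of $\mathrm{FDP}_+$. We set $q_+=\mathrm{FDP}_+(\theta)$ and $M=v(\theta)+a(\theta)$.

Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs and $W_k=\xi_1+\dots+\xi_k=H_k-T_k$. For $\Delta>0$, we write
$$
x=1+\Delta,\qquad \mu=\frac{x}{1+x},\qquad D(\Delta)=\mu\log(2\mu)+(1-\mu)\log(2-2\mu).
$$

### Theoretical guarantees

**Assumption 1. Pairwise exchangeability.** For every $J\subseteq N$, the law of $f$ is unchanged when $f_j$ and $f_{j+p}$ are swapped for all $j\in J$.

For exact MX knockoffs, swapping null columns with their knockoffs preserves the joint law of the outcome and the augmented design [7, Lemma 3.2]. Assumption 1 then holds whenever the subsamples are drawn independently of the data and the base learner commutes with these swaps.

We call $f$ *fully exchangeable* if its law is invariant under all permutations of $N\cup A$. This is the property used in the proofs of ref. [1], and it implies Assumption 1.

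For an integer $m\ge1$ and $\Delta>0$, define
$$
\mathcal R(m,\Delta):=\sup\ \mathbb P\big(\mathrm{FDP}(\theta)\ge(1+\Delta)q_+\text{ and }M\ge m\big).
$$
The supremum is over $p$, $N$, the laws satisfying Assumption 1 and the choice of minimizer. For $m=1$, the condition on $M$ is redundant.

**Theorem 1.** *For all $m\ge1$ and $\Delta>0$, with $\Psi=\Psi(m,\Delta)$,*
$$
\Psi\ \le\ \mathcal R(m,\Delta)\ \le\ \min\{2\Psi,\ \Psi+18\Psi^2\log(e/\Psi)\}.
$$
*The lower bound remains true if the supremum is restricted to fully exchangeable laws with $|S|\le p/2$, whichever minimizer is chosen.*

The next result evaluates $\Psi$ by standard martingale calculations. Its bound $\rho^x$ is that of Katsevich and Ramdas [9].

**Proposition 1.** *Let $\rho\in(1/2,1)$ solve $2\rho=1+\rho^{x+1}$, and let $\bar\Psi=\mathbb E\min\{1,\rho^{x(1+T_m)-H_m}\}$. Then*
$$
\rho\bar\Psi\le\Psi\le\bar\Psi\le\rho^x,
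$$
*and $\Psi=\bar\Psi$ when $\Delta$ is an integer. Moreover,*
$$
\mathcal R(m,\Delta)\le\frac{4}{2+\Delta}\,e^{-(m+1)D(\Delta)}\le2\exp\Big(-\frac{m\Delta^2}{2(2+\Delta)^2}\Big), \tag{3}
$$
*and $-m^{-1}\log\mathcal R(m,\Delta)\to D(\Delta)$ as $m\to\infty$.*

The upper bound in Theorem 1 is a special case of the following comparison.

**Theorem 2.** *Let $b:\{0,1,\dots\}\to(0,\infty]$ be non-decreasing, and let $\alpha(b)=\mathbb P(H_k\ge b(T_k)\text{ for some }k)$. Under Assumption 1,*
$$
\mathbb P\big(v(t)\ge b(a(t))\text{ for some }t\in[0,1]\big)\le\Lambda(\alpha(b)).
$$

We next turn to expectations. Katsevich and Sabatti [8] bounded the analogous expected maximum for the knockoff filter.

**Theorem 3.** *Under Assumption 1,*
$$
\mathbb E\max_{t\in[0,1]}\frac{\mathrm{FDP}(t)}{\mathrm{FDP}_+(t)}\le3
\qquad\text{and}\qquad
\mathbb E\,\mathrm{FDP}(\theta)\le3\,\mathbb E\,q_+.
$$

Finally, several stronger statements are false.

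**Proposition 2.**

*(a) Theorem 2 fails if $\Lambda(\alpha)$ is replaced by $C\alpha$ with $C<2$.*

*(b) For $\Delta=1/23$, we have $\mathcal R(1,\Delta)>1/(1+\Delta)\ge\Psi(1,\Delta)$. Thus Proposition 1 of ref. [1] does not extend to pairwise exchangeability, and $\mathcal R$ can exceed $\Psi$.*

*(c) The inequality $\mathbb E\,\mathrm{FDP}(\theta)\le\mathbb E\,q_+$ fails for some fully exchangeable laws.*

*(d) No constants $c_*,C_*>0$ make the bound $2e^{-c_*m\Delta^2}$ valid for all fully exchangeable laws over the whole range $0<\Delta<m/(C_*\log p)$ stated in ref. [1].*

### Proofs

Fix $K$ and disjoint pairs $(o_1,c_1),\dots,(o_L,c_L)$ of elements of $[K]$, with $o_r<c_r$ and $c_1<\dots<c_L$. The *paired walk* $Z$ starts at zero. It takes the step $-\xi_{o_r}$ at time $c_r$ and the step $\xi_k$ at every other time $k$.

A *boundary* is a vector $\gamma\in(\mathbb R\cup\{\infty\})^K$. A process *crosses* $\gamma$ at time $k\in[K]$ if its value at that time is at least $\gamma_k$.

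**Lemma 1.** *Let $\mathcal G$ be generated by $(f_j,f_{j+p})_{j\in S}$ and by $u_j=f_j\vee f_{j+p}$ and $l_j=f_j\wedge f_{j+p}$, $j\in N$. Under Assumption 1, there is a process $Z$ that, given $\mathcal G$, is a paired walk of length $K=2|N|$, and there are $\mathcal G$-measurable integers $k(t)$ such that*
$$
v(t)=\frac{k(t)+Z_{k(t)}}2,\qquad a(t)\ge\frac{k(t)-Z_{k(t)}}2\qquad\text{for all }t.
$$

*Proof.* For $j\in N$, let $\epsilon_j$ be the sign of $f_j-f_{j+p}$, using an independent auxiliary uniform sign in case of a tie. Swap the pairs in $J\subseteq N$ and reverse their auxiliary signs. This preserves the joint law, fixes the variables generating $\mathcal G$ and reverses $(\epsilon_j)_{j\in J}$. Hence the $\epsilon_j$ are independent and uniform given $\mathcal G$.

List the $2|N|$ numbers $u_j,l_j$ in non-increasing order. Break ties by a fixed rule that puts $u_j$ before $l_j$. Attach the step $\epsilon_j$ to $u_j$ and the step $-\epsilon_j$ to $l_j$. The entries that are at least $t$ form an initial segment, whose length we call $k(t)$. Its positive steps count the selected uninformative features. Its negative steps count the selected partners of uninformative features. ∎

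**Lemma 2.** *Let $\zeta_1,\dots,\zeta_K$ be independent symmetric random variables, and fix $d_i\in\{i,i+1,\dots\}\cup\{\infty\}$ for each $i$. For every boundary $\gamma$,*
$$
\mathbb P\Big(\exists k:\sum_{i:\,i\le k<d_i}\zeta_i\ge\gamma_k\Big)\le2\,\mathbb P\Big(\exists k:\sum_{i\le k}\zeta_i\ge\gamma_k\Big).
$$
*In particular, $\mathbb P(Z\text{ crosses }\gamma)\le2\,\mathbb P(W\text{ crosses }\gamma)$ for every paired walk $Z$.*

*Proof.* Let $E_k$ be the event that the first process crosses for the last time at $k$. This event depends only on the $\zeta_i$ with $d_i>k$. At time $k$, the second process minus the first equals $\sum_{i:\,d_i\le k}\zeta_i$. This sum is symmetric and independent of $E_k$. Hence, given $E_k$, the second process crosses with probability at least $1/2$. Summing over $k$ proves the inequality.

For the paired walk, take $\zeta_i=\xi_i$, $d_{o_r}=d_{c_r}=c_r$ and $d_i=\infty$ at unpaired times. ∎

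For $I\subseteq[K]$, let $U^I_k=\sum_{i\in I,\,i\le k}\xi_i$, and let $F_I(\gamma)$ be the probability that $U^I$ never crosses $\gamma$. For a non-increasing $G:\mathbb Z\to[0,1]$, define
$$
s_G(y)=\frac{G(y-1)+G(y+1)}2,\qquad \eta_G(y)=\frac{G(y-1)-G(y+1)}{2s_G(y)},
$$
with $\eta_G(y)=1$ if $s_G(y)=0$.

Part (b) of the next lemma is a version of the negative correlation theorem of ref. [15]. We derive both parts from one inequality, the multiplicative form of translation submodularity in discrete convex analysis [17].

**Lemma 3.** *Fix $I$ and $\gamma$.*

*(a) If $G(y)=F_I(\gamma-y)$, then $\eta_G(y)\le\eta_G(y+2)$ for all $y$.*

*(b) Let $\mathcal D$ be the event that $U^I$ never crosses $\gamma$. For $i<j$ in $I$,*
$$
\mathbb P(\mathcal D)\,\mathbb E[\xi_i\xi_j\mathbf 1_{\mathcal D}]\le\mathbb E[\xi_i\mathbf 1_{\mathcal D}]\,\mathbb E[\xi_j\mathbf 1_{\mathcal D}].
$$

*Proof.* We first show that, for any boundaries $\beta$ and $\beta'$,
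$$
F_I(\beta)F_I(\beta')\le F_I\big(\beta\vee(\beta'-2)\big)\,F_I\big((\beta+2)\wedge\beta'\big). \tag{4}
$$
Consider the paths that start at $0$ or $-2$, move by $\pm1$ at times in $I$ and stay fixed at other times. At each time they all have the same parity. They therefore form a finite distributive lattice under pointwise maximum and minimum. In such a lattice, any two subsets satisfy
$$
|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|,
$$
where the sets on the right consist of all pairwise joins and meets [18].

Let $\mathcal A$ contain the paths from $0$ that stay strictly below $\beta$. Let $\mathcal B$ contain those from $-2$ that stay strictly below $\beta'-2$. The joins start at $0$ and stay strictly below $\beta\vee(\beta'-2)$. The meets, shifted up by 2, start at $0$ and stay strictly below $(\beta+2)\wedge\beta'$. This proves (4).

For (a), take $\beta=\gamma-y-2$ and $\beta'=\gamma-y+2$. This gives $G(y+2)G(y-2)\le G(y)^2$ for all $y$. Thus the ratio $R(y)=G(y+1)/G(y-1)$ is non-increasing along steps of two, as long as it is defined. In that range, $\eta_G=(1-R)/(1+R)$. Beyond it, $\eta_G=1$.

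For (b), let $e_i(k)=\mathbf 1_{k\ge i}$ and, for signs $\epsilon,\epsilon'$, put
$$
g_{\epsilon\epsilon'}=\mathbb P(\mathcal D\mid\xi_i=\epsilon,\xi_j=\epsilon')=F_{I\setminus\{i,j\}}(\gamma-\epsilon e_i-\epsilon'e_j).
$$
Take $\beta=\gamma-e_i-e_j$ and $\beta'=\gamma+e_i+e_j$. Checking the ranges $k<i$, $i\le k<j$ and $k\ge j$ gives
$$
\beta\vee(\beta'-2)=\gamma-e_i+e_j,\qquad(\beta+2)\wedge\beta'=\gamma+e_i-e_j.
$$
Hence $g_{++}g_{--}\le g_{+-}g_{-+}$ by (4). The left side of (b) minus its right side equals $(g_{++}g_{--}-g_{+-}g_{-+})/4$. ∎

For the next two lemmas, fix $\gamma$ and suppose that $\alpha:=\mathbb P(W\text{ crosses }\gamma)$ lies in $(0,1/2)$. Put $\kappa=1/(1/2-\alpha)$. Let $Z^{(r)}$ be the paired walk that uses only the first $r$ pairs, and let $\pi_r$ be its crossing probability. Thus $Z^{(0)}=W$ and $Z^{(L)}=Z$.

Let $\tau$ be the first crossing time of $Z$, or $\infty$ if there is none. Let $\sigma$ be the last crossing time of $W$, or $0$ if there is none. Define
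$$
\phi_r=\mathbb E[\xi_{o_r}\mathbf 1_{o_r\le\tau<c_r}],\qquad \chi_r=\mathbb E[\xi_{c_r}\mathbf 1_{\sigma\ge c_r}].
$$

**Lemma 4.** *For every $r\in[L]$, we have $\pi_r-\pi_{r-1}\le\kappa\chi_r(\phi_r+\kappa\chi_r)$.*

*Proof.* Write $i=o_r$ and $j=c_r$. Let $C\subseteq[j-1]$ be the set of times in the first $r-1$ pairs, and let $\mathcal C$ be generated by $(\xi_k)_{k\in C}$. Put $U=U^{[K]\setminus C}$. Then $U$ is independent of $\mathcal C$. The difference $Z^{(r-1)}-U$ is $\mathcal C$-measurable and vanishes from time $j-1$ onward.

The event that $Z^{(r-1)}$ never crosses is $\mathcal D=\mathcal P\cap\mathcal F$, where
$$
\mathcal P=\{Z^{(r-1)}_k<\gamma_k\text{ for all }k<j\},\qquad \mathcal F=\{U_k<\gamma_k\text{ for all }k\ge j\}.
$$
Lemma 2 gives $\mathbb P(\mathcal F)\ge1-2\alpha>0$, so we may define $h=-\mathbb E[\xi_j\mid\mathcal F]\ge0$.

The walk $Z^{(r)}$ has the law of $Z^{(r-1)}$ conditioned on $\xi_j=-\xi_i$. This conditioning has density $1-\xi_i\xi_j$. Therefore
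$$
\pi_r-\pi_{r-1}=\mathbb E[\xi_i\xi_j\mathbf 1_{\mathcal D}]. \tag{5}
$$

*Step 1: the influence of $\xi_j$.* Let $\gamma^j$ be $\gamma$ with its entries before time $j$ replaced by $\infty$. Set $G(y)=F_{\{j+1,\dots,K\}}(\gamma^j-y)$, so that $\mathbb P(\mathcal F\mid\xi_1,\dots,\xi_j)=G(U_{j-1}+\xi_j)$.

Fix the signs in $C$, and let $g(y)=\mathbb P(\mathcal P\mid\mathcal C,U_{j-1}=y)$. This function is non-increasing on the support of $U_{j-1}$. Indeed, reversing a uniformly chosen negative step turns a uniform path ending at $y$ into a uniform path ending at $y+2$, and it can only raise the path.

Evaluating all functions at $U_{j-1}$ and averaging over that variable, we have
$$
\mathbb P(\mathcal D\mid\mathcal C)=\mathbb E[g\,s_G],\qquad
-\mathbb E[\xi_j\mathbf 1_{\mathcal D}\mid\mathcal C]=\mathbb E[g\,\eta_Gs_G],\qquad
h=\frac{\mathbb E[\eta_Gs_G]}{\mathbb E[s_G]}.
$$
By Lemma 3(a), $\eta_G$ is non-decreasing on the support of $U_{j-1}$. Chebyshev's inequality for oppositely ordered functions, with weight $s_G$, gives
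$$
-\mathbb E[\xi_j\mathbf 1_{\mathcal D}\mid\mathcal C]\le h\,\mathbb P(\mathcal D\mid\mathcal C). \tag{6}
$$

*Step 2: the influence of $\xi_i$.* Given $\mathcal C$, the event $\mathcal D$ says that $U$ never crosses a fixed boundary. Thus Lemma 3(b) applies conditionally, and $-\mathbb E[\xi_i\mathbf 1_{\mathcal D}\mid\mathcal C]\ge0$. Together with (6), this yields
$$
\mathbb E[\xi_i\xi_j\mathbf 1_{\mathcal D}\mid\mathcal C]\le-h\,\mathbb E[\xi_i\mathbf 1_{\mathcal D}\mid\mathcal C].
$$
Both sides vanish when $\mathbb P(\mathcal D\mid\mathcal C)=0$.

For an event $E$ that is decreasing in $\xi_i$, the quantity $-2\,\mathbb E[\xi_i\mathbf 1_E]$ is the probability that reversing $\xi_i$ changes $\mathbf 1_E$. A change in $\mathbf 1_{\mathcal D}$ requires a change in $\mathbf 1_{\mathcal P}$ or $\mathbf 1_{\mathcal F}$. Hence
$$
-\mathbb E[\xi_i\mathbf 1_{\mathcal D}]\le-\mathbb E[\xi_i\mathbf 1_{\mathcal P}]-\mathbb E[\xi_i\mathbf 1_{\mathcal F}].
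$$
The walks $Z^{(r-1)}$ and $Z$ agree before time $j$, so $\mathcal P=\{\tau\ge j\}$. Since $\{\tau<i\}$ is independent of $\xi_i$, the first term on the right equals $\phi_r$, which is therefore non-negative. The event $\mathcal F$ is symmetric in $\xi_i$ and $\xi_j$, so the second term equals $h\,\mathbb P(\mathcal F)\le h$. By (5),
$$
\pi_r-\pi_{r-1}\le h(\phi_r+h). \tag{7}
$$

*Step 3: comparison with the simple random walk.* Let $\tilde G(y)=F_{[K]\setminus(C\cup\{j\})}(\gamma^j-y)$ and $V=\sum_{k\in C}\xi_k$. The variable $V$ is symmetric and takes even values. We have
$$
\mathbb P(\mathcal F\mid\xi_j)=\tilde G(\xi_j),\qquad \mathbb P(\sigma<j\mid V,\xi_j)=\tilde G(V+\xi_j).
$$
The first identity gives $h=\eta_{\tilde G}(0)$. The second identity and Lemma 3(a) give
$$
\chi_r=\mathbb E[\eta_{\tilde G}(V)s_{\tilde G}(V)]\ge h\,\mathbb E[s_{\tilde G}(V)\mathbf 1_{V\ge0}]=h\,\mathbb P(\sigma<j,\ V\ge0)\ge h\,(1/2-\alpha).
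$$
Thus $h\le\kappa\chi_r$, and (7) proves the lemma. ∎

**Lemma 5.** *With $\omega=\alpha\sqrt{2\log(e/\alpha)}$, we have $\|\chi\|_2\le\omega$ and $\|\phi\|_2\le2\omega$.*

*Proof.* Fix a unit vector $w\in\mathbb R^L$, and put
$$
B=\max_{0\le k\le K}\sum_{r:\,c_r\le k}w_r\xi_{c_r},\qquad
B'=\max_{0\le k\le K}\sum_{r:\,o_r\le k<c_r}w_r\xi_{o_r}.
$$
Doob's inequality and $\cosh y\le e^{y^2/2}$ give $\mathbb P(B\ge u)\le e^{-u^2/2}$ for $u>0$. Since $\mathbb P(\sigma\ge1)=\alpha$,
$$
\sum_rw_r\chi_r\le\mathbb E[B\mathbf 1_{\sigma\ge1}]\le\int_0^\infty\min\{\alpha,e^{-u^2/2}\}\,du=\int_0^\alpha\sqrt{2\log(1/z)}\,dz\le\omega.
$$
The last step is the Cauchy–Schwarz inequality.

Lemma 2 and the same maximal bound give $\mathbb P(B'\ge u)\le2e^{-u^2/2}$. Lemma 2 also gives $\mathbb P(\tau<\infty)\le2\alpha$. Hence $\sum_rw_r\phi_r\le\mathbb E[B'\mathbf 1_{\tau<\infty}]\le2\omega$. Taking the supremum over $w$ completes the proof. ∎

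We can now prove the stated results.

**Proof of Theorem 2.** We first show that every paired walk and boundary satisfy
$$
\mathbb P(Z\text{ crosses }\gamma)\le\Lambda(\alpha),\qquad\text{where }\alpha=\mathbb P(W\text{ crosses }\gamma). \tag{8}
$$
Lemma 2 gives the bound $2\alpha$. This suffices if $\alpha=0$. It also suffices if $\alpha>0.02$, because then $18\alpha\log(e/\alpha)>1$. Otherwise, $\kappa\le25/12$. Summing Lemma 4 over $r$, and applying the Cauchy–Schwarz inequality and Lemma 5, we obtain
$$
\pi_L-\alpha\le\kappa(2+\kappa)\omega^2=2\kappa(2+\kappa)\alpha^2\log(e/\alpha)\le18\alpha^2\log(e/\alpha).
$$
This proves (8).

Now condition on $\mathcal G$. For $1\le k\le2|N|$, let $\gamma_k$ be the smallest $y\in\{-k,-k+2,\dots,k\}$ such that
$$
(k+y)/2\ge b\big((k-y)/2\big),
$$
and let $\gamma_k=\infty$ if there is none. Since $b$ is non-decreasing, every larger $y$ in this set satisfies the same inequality. Thus $\mathbb P(W\text{ crosses }\gamma)\le\alpha(b)$.

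If $v(t)\ge b(a(t))$, then $k(t)\ge1$, and Lemma 1 shows that $Z$ crosses $\gamma$ at time $k(t)$. Since $\Lambda$ is non-decreasing on $[0,1]$, inequality (8) proves the theorem, even conditionally on $\mathcal G$. ∎

**Proof of Theorem 1.** The two proportions share a denominator, so
$$
\mathrm{FDP}(t)\ge x\,\mathrm{FDP}_+(t)\iff v(t)\ge x(1+a(t))\iff v(t)\ge\mu\,(v(t)+a(t)+1). \tag{9}
$$

*Upper bound.* Let $b(a)=\max\{x(1+a),\ \mu(m+1)\}$. By (9), the event defining $\mathcal R$ implies $v(\theta)\ge b(a(\theta))$. For the coin, $H_k\ge b(T_k)$ is equivalent to $H_k\ge\mu((k\vee m)+1)$. If this holds for some $k<m$, it also holds at $k=m$. Hence $\alpha(b)=\Psi$, and Theorem 2 applies.

*Lower bound.* Fix $K\ge m$. Take $|S|=m(K+1)$ and $p\ge2|S|$, and fix values $1>t_1>\dots>t_{2p-|S|}>0$. Assign these values to the features of $N\cup A$ by a uniformly random bijection. Give the frequency $t_m$ to $m(m+1)$ informative features, and each of $t_{m+1},\dots,t_K$ to $m$ further informative features. This law is fully exchangeable.

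For a threshold $t$, write $k=v(t)+a(t)$ and $z=v(t)/(k+1)$. If $k<m$, no informative feature is selected and $\mathrm{FDP}_+(t)\ge1/m$. If $k\ge m$, exactly $m((k\wedge K)+1)$ informative features are selected, so
$$
\mathrm{FDP}_+(t)\ge\frac{1-z}{z+m},\qquad\text{with equality if }k\le K.
$$
Suppose that some threshold has $m\le k\le K$ and $z\ge\mu$. Then $q_+\le(1-\mu)/(\mu+m)<1/m$. Every minimizer therefore has $k\ge m$ and $z\ge\mu$. By (9), the event defining $\mathcal R$ occurs.

As $p\to\infty$ with $K$ fixed, the labels (uninformative or artificial) attached to $t_1,\dots,t_K$ converge in law to independent fair tosses. Consequently,
$$
\mathcal R(m,\Delta)\ge\mathbb P\big(H_k\ge\mu(k+1)\text{ for some }m\le k\le K\big).
$$
Letting $K\to\infty$ gives the lower bound. ∎

**Proof of Proposition 1.** The strictly convex function $\rho\mapsto1+\rho^{x+1}-2\rho$ is positive at $1/2$. It vanishes at 1, where its derivative is positive. It therefore has a unique root in $(1/2,1)$.

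The process $E_k=\rho^{x(1+T_k)-H_k}$ is a martingale with mean $\rho^x$. It tends to zero almost surely because $x>1$. Moreover, $\Psi=\mathbb P(E_k\ge1\text{ for some }k\ge m)$. If $E_m<1$, the first later value that is at least 1 lies in $[1,1/\rho]$, and it equals 1 when $x$ is an integer. By optional stopping, the conditional probability of reaching such a value lies between $\rho E_m$ and $E_m$, and equals $E_m$ for integer $x$. Taking expectations proves the claims about $\bar\Psi$.

Next, $(2\mu)^{H_k}(2-2\mu)^{T_k+1}$ is a non-negative martingale with mean $2/(2+\Delta)$. It is at least $e^{(k+1)D(\Delta)}$ when $H_k\ge\mu(k+1)$. Ville's inequality gives
$$
\Psi\le\frac{2}{2+\Delta}\,e^{-(m+1)D(\Delta)}.
$$
Theorem 1 and Pinsker's inequality $D(\Delta)\ge2(\mu-1/2)^2$ now give (3). Finally, Stirling's formula yields $\mathcal R\ge\Psi\ge\mathbb P(H_m\ge\mu(m+1))=e^{-mD(\Delta)+o(m)}$. ∎

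**Proof of Theorem 3.** Put $Q=\max_tv(t)/(1+a(t))=\max_t\mathrm{FDP}(t)/\mathrm{FDP}_+(t)$. For $z\in(0,1)$, let
$$
c(z)=\frac{\log(1/z)}{\log(2-z)}>1.
$$
For $x=c(z)$, the root in Proposition 1 is $\rho=1/(2-z)$, and $\rho^x=z$. The conditional form of Theorem 2, with $b(a)=c(z)(1+a)$, gives
$$
\mathbb P(Q\ge c(z)\mid\mathcal G)\le2z. \tag{10}
$$
Since $c(0.025)<5.43$, this also proves the 95% bound quoted in Results.

The function $z\mapsto1/\log(2-z)$ is convex. Comparing values at $0$, $1/4$ and $1/2$ shows that it is at most $1.443+1.38z+1.35(z-1/4)_+$ on $[0,1/2]$. Integrating the quantile bound (10), we get
$$
\mathbb E[Q\mid\mathcal G]\le2\int_0^{1/2}c(z)\,dz\le1.443(1+\log2)+1.38\,\frac{1+2\log2}{8}+1.35\,\frac{\log4}{16}<3.
$$
This proves the first claim.

Given $\mathcal G$, both $Q$ and $q_+$ are functions of the independent signs $\epsilon_j$ in the proof of Lemma 1. Change $\epsilon_j$ from $-1$ to $+1$. For $t\in(l_j,u_j]$, this raises $v(t)$ and $|\hat S(t)|$ by one and lowers $a(t)$ by one. Other thresholds are unaffected. Thus $Q$ is non-decreasing and $q_+$ is non-increasing in each sign. By Harris's inequality [19], such functions of independent signs have non-positive covariance. Since $\mathrm{FDP}(\theta)\le Qq_+$,
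$$
\mathbb E[\mathrm{FDP}(\theta)\mid\mathcal G]\le\mathbb E[Q\mid\mathcal G]\,\mathbb E[q_+\mid\mathcal G]\le3\,\mathbb E[q_+\mid\mathcal G].
$$
Taking expectations proves the second claim. ∎

**Proof of Proposition 2.** In all four examples, $N=O$. Then $q_+<1$ forces $v(\theta)\ge1/q_+$ and $\mathrm{FDP}(\theta)=1$.

(a) Let $b(a)=p$ for $a\le p$ and $b(a)=\infty$ otherwise. Since $v(0)=a(0)=p$, the event in Theorem 2 is certain. However, $\alpha(b)=\mathbb P(H_{2p}\ge p)\to1/2$.

(b) Take 24 pairs with fixed distinct values and independent uniform signs. Arrange them in 12 blocks of two pairs, with all values in each block above those in the next. Within a block, place both maxima above both minima.

If both signs in block $s$ are positive, some threshold has $v=2s$ and $a=2s-2$. Then $q_+\le(2s-1)/(2s)\le23/24$. Hence
$$
\mathcal R(1,1/23)\ge1-(3/4)^{12}>23/24.
$$
On the other hand, put $z=\rho^x$, so that $x=c(z)$. Bernoulli's inequality gives $(1/z)^z\le2-z$, which is equivalent to $z\le1/x$. Thus $\Psi\le1/x$ by Proposition 1.

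(c) Assign $2p$ distinct values in $(0,1)$ to the features uniformly at random. Always $q_+\le\mathrm{FDP}_+(1)=1$. Also $q_+\le1/2$ if the two largest values belong to $O$. Hence $\limsup_{p\to\infty}\mathbb E\,q_+\le7/8$.

Any fixed number of leading labels converge in law to fair tosses, and the simple random walk reaches 2 almost surely. So, with probability tending to one, $v(t)\ge a(t)+2$ for some $t$, and then $q_+<1$. Thus $\mathbb E\,\mathrm{FDP}(\theta)\to1$.

(d) Use the law in (c), with $p=2m$ and $m\ge3$. The $m$ largest values all belong to $O$ with probability $\prod_{i=0}^{m-1}\frac{2m-i}{4m-i}\ge3^{-m}$. On this event, $q_+\le1/m$, so $M\ge m$ and $\mathrm{FDP}(\theta)\ge mq_+\ge(1+\sqrt m)q_+$. The value $\Delta=\sqrt m$ lies in the stated range for large $m$. The proposed bound would then give $3^{-m}\le2e^{-c_*m^2}$, which fails for large $m$. ∎
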